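# Randomized Block Gradient Tracking Is Asymptotically Minimax among Linear Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed minimization of $m$ functions that are $\mu$-strongly convex and $L$-smooth, with $L>\mu$. In each round, every agent independently samples one of $b$ blocks of its stochastic gradient. The gradient tracking method DRBSGT of Yousefian, Yevale and Kaushik has mean-square rates $1/k$ for optimality and $1/k^2$ for consensus. We determine how far these rates can be improved by *linear schemes*, whose iterates are preset affine functions of the observed blocks. The minimax error of this class is asymptotic to $(b\nu^2+(b-1)\zeta^2)/(m\mu^2k)$, where $\nu$ bounds the noise and $\zeta$ bounds the local gradients at the solution. A tuned DRBSGT attains this constant. Thus no linear correction removes the effect of heterogeneity, even with exact gradients and unlimited communication.

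We also prove two trade-offs. With exact gradients, scalar coefficients and unlimited communication, a fixed number $r$ of full-gradient rounds changes the optimal order to $1/k^{r+1}$. For linear gossip schemes on an even number $m\ge4$ of agents that know only a spectral bound on a symmetric weight matrix, every subexponential consensus rate is compatible with the optimal constant, and we find the exact price of exponential rates.

## I. Introduction

A network of $m\ge2$ agents seeks the solution $x^*$ of
$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^m f_i(x),\qquad f_i(x)\triangleq\mathbb E[f_i(x,\xi_i)].\tag{1}$$
We fix $L>\mu>0$, $R>0$ and $\nu,\zeta\ge0$. Let $\mathcal P$ be the class of problems that satisfy the next two assumptions.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth. Moreover, $\|x^*\|\le R$ and $\frac1m\sum_i\|\nabla f_i(x^*)\|^2\le\zeta^2$.

**Assumption 2.** The samples $\xi_{i,k}$ are independent over agents $i$ and rounds $k$. For every $x$, the vector $\nabla f_i(x,\xi_{i,k})$ has mean $\nabla f_i(x)$ and mean-square deviation at most $\nu^2$.

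The coordinates are split into $b\ge2$ blocks. In round $k$, agent $i$ draws a block $\ell_{i,k}$ and can evaluate only the map
$$g_{i,k}(x)\triangleq M_{i,k}\nabla f_i(x,\xi_{i,k}),$$
where $M_{i,k}$ is $b$ times the coordinate projection onto that block.

**Assumption 3.** The vectors $(\ell_{1,k},\dots,\ell_{m,k})$ are i.i.d. over $k$ and independent of the samples. Each $\ell_{i,k}$ is uniform.

We speak of *independent sampling* when the blocks are also independent across agents, as in [1]. For a general law, put $\chi^\ell_{i,k}=b$ if $\ell_{i,k}=\ell$ and $\chi^\ell_{i,k}=0$ otherwise. Define
$$\beta\triangleq\max_{\ell}\ \max_{\mathbf 1^Tv=0,\ \|v\|=1}\mathbb E\Big(\sum_iv_i\chi_{i,k}^\ell\Big)^2,\qquad \sigma^2\triangleq\frac{b\nu^2+\beta\zeta^2}{m},\qquad V\triangleq\frac{\sigma^2}{\mu^2}.\tag{2}$$
Independent sampling gives $\beta=b-1$. The Cauchy–Schwarz inequality gives $\beta\le bm$ for every law.

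**Existing methods and research gap.** With full stochastic gradients, tracking keeps $\zeta$ out of the leading error term [2], [3]. Yousefian, Yevale and Kaushik [1] introduced the block variant DRBSGT, with rates $\mathcal O(1/k)$ and $\mathcal O(1/k^2)$. Their error recursions contain no $\zeta$, and Section IV shows that such a term is missing from them. Mishchenko, Hanzely and Richtárik [4] had observed that independent block sampling disturbs plain gradient descent when $\zeta>0$. They restored linear convergence for exact gradients by applying the sampled projection to a stored vector.

Their method shows that, with exact gradients, no $\Omega(1/k)$ bound holds for all algorithms. Statistical lower bounds such as [5], [6] need an unknown noise or sampling distribution, whereas the law of the blocks is known. For finite sums, hiding the sampled index increases the complexity [7], but a nonlinear rounding step still gives a linear rate with high probability [8]. The other lower bounds closest to our question concern specific recursions (Table 1). They leave open whether a better tracking, momentum or averaging rule could cancel the heterogeneity.

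*Table 1: Related lower bounds for strongly convex problems*

| Reference | Methods covered | Sampling | Conclusion |
|---|---|---|---|
| [8, Thm. 1] | SGD and SVRG with sampled snapshots, constant stepsize | finite sum | $\Omega(1/k)$ |
| [9] | SGD, any stepsize sequence | Gaussian samples | $\Omega(1/k)$, tight within a factor 32 |
| [10] | heavy ball, constant or polynomial stepsizes | cyclic agents | heterogeneity persists |
| [3] | one tracking recursion, constant stepsize | full noisy gradients | sharp network term |
| **This work** | all linear schemes | random blocks, also with $\nu=0$ | $(V+o(1))/k$, attained |

**Main contributions.** All errors are worst-case mean-square errors.

(i) Theorem 1 shows that the minimax error of linear schemes (Definition 1) is $(V+o(1))/k$, and that a tuned DRBSGT attains it. If $\nu=0$ and $\zeta>0$, a linear scheme can beat the order $1/k$ if and only if all agents almost surely draw the same block.

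(ii) Theorem 2 adds $r$ full-gradient rounds. It assumes independent sampling, $\nu=0$, $0<\zeta\le\mu R$, scalar coefficients and unlimited communication. The optimal order is $1/k^{r+1}$ for fixed $r$, and no linear rate is possible if $r=o(k)$.

(iii) Theorem 3 gives the exact asymptotic trade-off between the two metrics of [1] for gossip schemes (Definition 2). It assumes independent sampling, even $m\ge4$ and symmetric weights.

The lower bounds rest on one observation: on suitable quadratics, changing the curvatures has the same effect on the mean output of a linear scheme as reweighting the sampled blocks. This makes classical statistical arguments available, although the block law is known. We use Cramér–Rao reasoning in the manner of [11] and the Chapman–Robbins argument [12]. Reweighting a sampling law is also central to [6], and treating iterates as polynomials in the problem data follows [13].

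**Outline.** Section II defines the schemes. Section III proves the three theorems. Section IV gives examples, and Section V concludes.

**Notation.** We put $\kappa\triangleq L/\mu$, $F\triangleq\frac1m\sum_if_i$ and $\Delta\triangleq F-F(x^*)$. The vector $u$ is the first coordinate vector of block 1. A matrix $\mathbf x\in\mathbb R^{m\times n}$ has rows $x_i$ and row average $\bar x$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is spectral. We drop the round index when it plays no role. For fixed $y$,
$$\mathbb EM_i=I,\qquad\mathbb E\|M_iy\|^2=b\|y\|^2,\qquad\mathbb E\|(M_i-I)y\|^2=(b-1)\|y\|^2.\tag{3}$$

## II. Algorithm Outline and Linear Schemes

Let $\mathbf G_k$ have rows $g_{i,k}(x_{i,k})$. The method of [1], started at the origin, is as follows.

**Algorithm 1 (DRBSGT).** Set $\mathbf x_0=0$ and $\mathbf y_0=b^{-1}\mathbf G_0$. For $k\ge0$, set
$$\mathbf x_{k+1}=\mathbf W(\mathbf x_k-\gamma_k\mathbf y_k),\qquad\mathbf y_{k+1}=\mathbf W\mathbf y_k+b^{-1}(\mathbf G_{k+1}-\mathbf G_k).$$

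**Assumption 4.** The weight matrix $\mathbf W$ is nonnegative and doubly stochastic, and $\|\mathbf W-\frac1m\mathbf 1\mathbf 1^T\|_2\le\rho$ for a given $\rho\in(0,1)$.

We compare Algorithm 1 with the following class.

**Definition 1.** In round $t$ of a *linear scheme*, each agent $i$ evaluates $g_{i,t}$ at finitely many points. These points, and the output $\hat x_t\in\mathbb R^n$, are affine functions of the values obtained by all agents in rounds $0,\dots,t-1$. The affine functions are fixed in advance. They may depend on the parameters of $\mathcal P$, the block law, the network and the horizon. The scheme is *scalar* if all its coefficient matrices are multiples of the identity.

**Remark 1.** Algorithm 1 with output $\bar x_k$ is a scalar linear scheme. So are distributed gradient descent, EXTRA and exact diffusion when their local gradients are replaced by $g_{i,t}$. Definition 1 allows arbitrary preset stepsizes, momentum, averaging and preconditioners, as well as differences of two gradients with the same block and sample. It places no limit on memory or communication.

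Suppose that $\nabla f_i(x,\xi_i)$ is affine in $x$ and that $\xi_i$ takes finitely many values. Then $g_t\triangleq(g_{1,t},\dots,g_{m,t})$ is a random element of the finite-dimensional space of $m$-tuples of affine maps.

**Lemma 1 (Reweighting).** For each linear scheme and each $k$, there is a map $P$, affine in each of its $k$ arguments, such that the following hold on all such problems.

(a) $\hat x_k=P(g_0,\dots,g_{k-1})$.

(b) If each $\omega_t$ is a real, zero-mean function of the draws of round $t$, then
$$\mathbb E\Big[\hat x_k\prod_{t<k}(1+\omega_t)\Big]=P\big(\mathbb E[(1+\omega_0)g_0],\dots,\mathbb E[(1+\omega_{k-1})g_{k-1}]\big).$$

*Proof.* (a) Suppose the values obtained before round $t$ are affine in each of $g_0,\dots,g_{t-1}$. Then so is every query point $x$ of round $t$, and $x$ does not depend on $g_t$. The value $g_{i,t}(x)$ is linear in $g_t$ and affine in $x$, so it is affine in each of $g_0,\dots,g_t$. Induction gives (a).

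(b) If $T$ is affine and $\mathbb Ew=1$, then $\mathbb E[wT(Z)]=T(\mathbb E[wZ])$. Apply this to the independent rounds one at a time. ∎

The weights $1+\omega_t$ need not be positive. We also use three standard facts. See [2] for (a), [14] for (b) and [15] for (c).

**Lemma 2.** Let Assumption 1 hold.

(a) If $0<\alpha\le1/L$, then $\|x-\alpha\nabla F(x)-x^*\|\le(1-\alpha\mu)\|x-x^*\|$.

(b) $\|\nabla F(x)\|^2\le\frac1m\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L\Delta(x)$.

(c) Let $c_\rho\triangleq\operatorname{arccosh}(1/\rho)$. The Chebyshev polynomial $\mathcal T_d$ is bounded by 1 on $[-1,1]$, and $\mathcal T_d(1/\rho)=\cosh(c_\rho d)$. Every real polynomial $p$ of degree at most $d$ satisfies $|p(1)|\le\mathcal T_d(1/\rho)\max_{[-\rho,\rho]}|p|$.

## III. Lower Bounds and Rate Analysis

We first construct the hard problems. Suppose $V>0$. Relabel the blocks so that the maximum in (2) is attained at $\ell=1$, and write $\chi_i=\chi_i^1$. Let $v$ be a maximizer, rescaled so that $\|v\|^2=m$. The Lagrange condition gives, for some scalar $c_0$,
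$$\mathbb E[\chi\chi^T]v=\beta v+c_0\mathbf 1.\tag{4}$$
Fix $q\in(1,\kappa]$, and set
$$K_q\triangleq\max\Big\{\frac{2\sqrt b}{\ln q},\frac{\sqrt V}{R}\Big\},\qquad\delta\triangleq\frac1{\sigma K_q}.$$
For $|s|\le\delta$, define diagonal matrices $D_i,A_i$ and scalars $a_i,z_i$ by
$$D_i\triangleq\frac\zeta m\mathbb E[(v^T\chi)M_i],\quad A_i\triangleq\mu\sqrt q\,e^{sD_i},\quad a_i\triangleq u^TA_iu,\quad z_i\triangleq\frac{\zeta v_i+sb\nu^2/m}{q\mu}.$$
With independent uniform signs $\xi_i$, let
$$f_i(x,\xi_i)\triangleq\tfrac12(x+z_iu)^TA_i(x+z_iu)+\nu\xi_iu^Tx.\tag{5}$$
The corresponding weights are
$$\omega_t\triangleq\sum_i\omega_{i,t},\qquad\omega_{i,t}\triangleq\frac{\chi_{i,t}}m\Big(\zeta v_i+\frac{\nu a_i}{q\mu}\xi_{i,t}\Big).\tag{6}$$

**Proposition 1 (Hard family).** Let Assumption 3 hold and let $V>0$.

(a) For $|s|\le\delta$, problem (5) belongs to $\mathcal P$. Its solution is $-\psi(s)u$, where $\psi'(s)\ge\sigma^2/(q^2\mu)$.

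(b) We have $\mathbb E\omega_t=0$ and $\mathbb E\omega_t^2\le\sigma^2$. For each fixed $x$, we have $\mathbb E[\omega_tg_{i,t}(x)]=\partial_s\nabla f_i(x)$.

(c) For a linear scheme, let $\mathcal E^2\triangleq\max_{|s|\le\delta}\mathbb E(u^T(\hat x_k-x^*))^2$. Then
$$\frac{\sqrt V}{q^2}\le K_q\mathcal E+\frac1\sigma\max_{|s|\le\delta}\Big|\sum_{t<k}\mathbb E[\omega_tu^T\hat x_k]\Big|.\tag{7}$$

*Proof.* (a) The variable $\frac\zeta mv^T\chi$ has second moment $\beta\zeta^2/m\le\sigma^2$, and each diagonal entry of $M_i$ has second moment $b$. Hence $\|D_i\|_2\le\sigma\sqrt b$ and $\|sD_i\|_2\le\frac12\ln q$. It follows that $\mu I\preceq A_i\preceq q\mu I\preceq LI$.

Put $\pi_i=a_i/\sum_ja_j$ and $\phi=\sum_i\pi_iv_i$. The solution is $-\psi u$ with $\psi=\sum_i\pi_iz_i$, and $\psi(0)=0$. By (4), $\pi_i$ is proportional to $\exp(s\zeta\beta v_i/m)$. Therefore $\phi'=\zeta\beta S/m$, where
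$$S=\sum_i\pi_i(v_i-\phi)^2=\min_y\sum_i\pi_i(v_i-y)^2.$$
Since $\frac1{qm}\le\pi_i\le\frac qm$ and $\min_y\frac1m\sum_i(v_i-y)^2=1$, we have $1/q\le S\le q$. Thus
$$\psi'=\frac{\beta\zeta^2S+b\nu^2}{mq\mu}\in\Big[\frac{\sigma^2}{q^2\mu},\frac{\sigma^2}\mu\Big].$$
In particular, $\|x^*\|\le\delta\sigma^2/\mu=\sqrt V/K_q\le R$.

Finally, $\nabla f_i(x^*)=\zeta a_i(v_i-\phi)u/(q\mu)$. Because $\phi$ minimizes $y\mapsto\sum_ia_i(v_i-y)^2$,
$$\sum_ia_i^2(v_i-\phi)^2\le q\mu\sum_ia_i(v_i-\phi)^2\le q\mu\sum_ia_iv_i^2\le mq^2\mu^2.$$
This verifies Assumption 1. Assumption 2 is immediate.

(b) Split $\omega_t$ into $\frac\zeta mv^T\chi$ and $\frac\nu{mq\mu}\sum_ia_i\chi_i\xi_i$. The two parts are centered and uncorrelated. Their second moments are $\beta\zeta^2/m$ and at most $b\nu^2/m$, respectively.

Next, $g_i(x)=M_iA_i(x+z_iu)+\nu\chi_i\xi_iu$. Terms containing an unpaired sign have mean zero, so
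$$\mathbb E[\omega_tg_{i,t}(x)]=D_iA_i(x+z_iu)+\frac{b\nu^2}{mq\mu}a_iu.$$
The right side is the derivative of $A_i(x+z_iu)$ with respect to $s$.

(c) Let $\bar g=(\nabla f_1,\dots,\nabla f_m)$. By Lemma 1, $y(s)\triangleq u^T\mathbb E\hat x_k=u^TP(\bar g,\dots,\bar g)$. Since $P$ is affine in each argument,
$$y'(s)=\sum_{t<k}u^T\big[P(\bar g,\dots,\bar g+\partial_s\bar g,\dots,\bar g)-P(\bar g,\dots,\bar g)\big],$$
where the term indexed by $t$ changes only argument $t$. By part (b) and Lemma 1(b), applied with a single nonzero weight, that term equals $\mathbb E[\omega_tu^T\hat x_k]$.

Jensen's inequality gives $|y+\psi|\le\mathcal E$. Hence part (a) yields
$$\frac{2\delta\sigma^2}{q^2\mu}\le\psi(\delta)-\psi(-\delta)\le2\mathcal E+2\delta\max_{|s|\le\delta}|y'(s)|.$$
Dividing by $2\delta\sigma$ gives (7). ∎

For the matching upper bound, we need recursions that preserve the leading constant. For Algorithm 1, define
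$$E_k^2\triangleq\mathbb E\|\bar x_k-x^*\|^2,\qquad C_k^2\triangleq\tfrac1m\mathbb E\|\mathbf x_k-\mathbf 1\bar x_k\|^2,\qquad S_k\triangleq\sqrt V+\sqrt b\,\kappa(E_k+C_k).$$

**Proposition 2 (Error recursions).** Let Assumptions 1–4 hold. Let $\gamma_k=b/(\mu N)$, where $N=k+\Gamma$ and $\Gamma\ge\kappa$. Then

(a) $N^2E_{k+1}^2\le\big((N-1)E_k+\kappa C_k\big)^2+S_k^2$.

(b) $C_{k+1}\le\rho C_k+\dfrac{3\sqrt b}{(1-\rho)N}\displaystyle\max_{t\le k}\Big(\frac{\nu+\zeta}\mu+\kappa(E_t+C_t)\Big)$.

*Proof.* Induction on $k$ gives
$$b\mathbf y_k=\mathbf G_k+\sum_{t<k}\mathbf W^{k-1-t}(\mathbf W-I)\mathbf G_t.\tag{8}$$

(a) Averaging the rows gives $\bar x_{k+1}=\bar x_k-\bar G_k/(\mu N)$. Given the past, $\bar G_k$ has mean $\frac1m\sum_i\nabla f_i(x_{i,k})$. This differs from $\nabla F(\bar x_k)$ by at most $L\|\mathbf x_k-\mathbf 1\bar x_k\|/\sqrt m$. By Lemma 2(a) and Minkowski's inequality, the conditional mean of $\bar x_{k+1}-x^*$ has root mean square at most $((N-1)E_k+\kappa C_k)/N$.

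Let $\varepsilon_i=\nabla f_i(x_{i,k},\xi_{i,k})-\nabla f_i(x_{i,k})$. The deviation of $\bar G_k$ from its conditional mean is
$$\frac1m\sum_i(M_i-I)\nabla f_i(x^*)+\frac1m\sum_iM_i\varepsilon_i+\frac1m\sum_i(M_i-I)\big(\nabla f_i(x_{i,k})-\nabla f_i(x^*)\big).$$
Since $\sum_i\nabla f_i(x^*)=0$, applying (2) to each coordinate bounds the second moment of the first sum by $\beta\zeta^2/m$. Given the past and the blocks, the $\varepsilon_i$ are independent and centered. So the second sum is uncorrelated with the first and has second moment at most $b\nu^2/m$. By Jensen's inequality and (3), the third sum has root mean square at most $\sqrt bL(E_k+C_k)$.

The deviation therefore has root mean square at most $\mu S_k$. It is uncorrelated with the conditional mean of $\bar x_{k+1}-x^*$, which proves (a).

(b) Write $\|\mathbf z\|_\star=(\frac1m\mathbb E\|\mathbf z\|^2)^{1/2}$. By (3),
$$\|\mathbf G_t\|_\star\le\sqrt b\big(\nu+\zeta+L(E_t+C_t)\big).$$
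The columns of $(\mathbf W-I)\mathbf G_t$ sum to zero, and $\|\mathbf W-I\|_2\le2$. Hence (8) gives $\|b\mathbf y_k\|_\star\le\frac3{1-\rho}\max_{t\le k}\|\mathbf G_t\|_\star$. Assumption 4 also gives $C_{k+1}\le\rho C_k+\gamma_k\|\mathbf y_k\|_\star$. These three bounds prove (b). ∎

Let $\mathcal R_k$ be the infimum of $\sup_{\mathcal P}\mathbb E\|\hat x_k-x^*\|^2$ over all linear schemes. The main result determines its asymptotics.

**Theorem 1 (Exact minimax constant).** Let Assumption 3 hold.

(a) If $V>0$, then for all $k\ge0$ and $q\in(1,\kappa]$,
$$\mathcal R_k\ge\frac V{q^4(\sqrt k+K_q)^2}.$$

(b) Let Assumption 4 hold. Run Algorithm 1 with $\gamma_k=\frac b{\mu(k+\Gamma)}$ and $\Gamma=\frac{36b\kappa^2}{(1-\rho)^2}$. Then, uniformly over $\mathcal P$ and $\mathbf W$,
$$E_k\le\sqrt{V/k}+\mathcal O\big(\tfrac{\ln k}k\big),\qquad C_k=\mathcal O(1/k).$$

(c) Consequently,
$$\boxed{\ \lim_{k\to\infty}k\,\mathcal R_k=\frac{b\nu^2+\beta\zeta^2}{m\mu^2}.\ }$$

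*Proof.* (a) The $\omega_t$ are independent and centered. For $l\le k$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{t<l}\mathbb E[\omega_tu^T\hat x_k]\Big|=\Big|\mathbb E\Big[u^T(\hat x_k-x^*)\sum_{t<l}\omega_t\Big]\Big|\le\sigma\sqrt l\,\mathcal E.\tag{9}$$
Insert the case $l=k$ into (7).

(b) Put $B=R+(\nu+\zeta)/\mu$ and $c=18\sqrt b\,\kappa/(1-\rho)^2$. Then $\Gamma\ge2\kappa c$. Also, $\sqrt V\le\sqrt bB$ because $\beta\le bm$.

**Claim 1:** $E_k\le B$ and $C_k\le cB/(k+\Gamma)$ for all $k$.

The claim holds at $k=0$. Suppose it holds up to $k$. Then $\kappa C_t\le B/2$ for $t\le k$, and $S_k\le3\sqrt b\,\kappa B$. Proposition 2 gives
$$N^2E_{k+1}^2\le\big((N-\tfrac12)^2+9b\kappa^2\big)B^2\le N^2B^2,$$
$$C_{k+1}\le\Big(\rho c+\frac{9\sqrt b\,\kappa}{1-\rho}\Big)\frac BN=\frac{1+\rho}2\cdot\frac{cB}N\le\frac{cB}{N+1}.$$
The last inequalities use $N\ge36b\kappa^2$ and $N\ge2/(1-\rho)$, respectively. This proves Claim 1.

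**Claim 2:** $(k+\Gamma-1)E_k\le(\Gamma-1)E_0+\kappa\sum_{t<k}C_t+\big(\sum_{t<k}S_t^2\big)^{1/2}$.

This follows by induction from Proposition 2(a) and the inequality $\sqrt{(x+y)^2+z^2}\le x+\sqrt{y^2+z^2}$ for $x\ge0$.

By Claim 1, $S_t$ is bounded and $\sum_{t<k}C_t=\mathcal O(\ln k)$. Claim 2 then gives $E_k=\mathcal O(k^{-1/2})$. With this estimate, Minkowski's inequality yields $(\sum_{t<k}S_t^2)^{1/2}\le\sqrt{Vk}+\mathcal O(\sqrt{\ln k})$. A second application of Claim 2 proves (b).

(c) Part (b) gives $\limsup k\mathcal R_k\le V$. If $V>0$, let $k\to\infty$ and then $q\downarrow1$ in (a). ∎

**Remark 2.** The condition $L>\mu$ is needed. If $L=\mu$ and $\nu=0$, the local update $x_i\leftarrow x_i-g_{i,k}(x_i)/(b\mu)$ converges linearly to the minimizer of $f_i$, and $x^*$ is the average of these minimizers. Hence the equal-curvature examples of [8], [10] cannot prove Theorem 1.

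We next allow $r$ additional *full rounds*, in which $g_{i,t}=\nabla f_i$ for all $i$. Their positions among the $k$ ordinary rounds are arbitrary but fixed in advance. Let $\mathcal R_{k,r}$ be the minimax error of scalar linear schemes with this budget.

**Theorem 2 (Full-gradient rounds).** Assume independent sampling, $\nu=0$ and $0<\zeta\le\mu R$. Put $\eta=(b-1)/m$ and $\Lambda=\min\{\kappa,m\}$.

(a) For all $k\ge1$ and $r\ge0$,
$$\mathcal R_{k,r}\ge\frac{\zeta^2}{16\Lambda\mu^2}\Big(\frac\epsilon{3000}\Big)^{r+1},\qquad\epsilon\triangleq\min\Big\{\Big(1-\frac1\Lambda\Big)^2,\ \frac{(r+1)\eta\Lambda}k\Big\}.$$

(b) Let $T_0=\lceil2\kappa^2(1+2\eta)^2\mu^2R^2/(\eta\zeta^2)\rceil$. If $k\ge T_0(r+1)$, then
$$\mathcal R_{k,r}\le\frac{\zeta^2}{\kappa\mu^2}\Big(\frac{32(r+1)\eta\kappa}k\Big)^{r+1}.$$

*Proof.* (a) Let $j=\lceil m/(2\Lambda)\rceil$. Then $m/2\le j\Lambda\le m$ and $j\le\lceil m/2\rceil\le2m/3$, so
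$$w\triangleq\frac{j\Lambda}{j\Lambda+m-j}\in\Big[\frac13,\frac34\Big].$$
Put $z=\zeta/(\mu\sqrt\Lambda)$ and $s_0=\sqrt\epsilon/2$. For $0\le s\le s_0$, define
$$f_i(x)=\tfrac{\Lambda\mu(1-s)}2\|x-zu\|^2\quad(i\le j),\qquad f_i(x)=\tfrac\mu2\|x\|^2\quad(i>j).$$
All curvatures lie in $[\mu,L]$. The solution is $\varphi(s)u$, where
$$\varphi(s)=z-\frac{z(1-w)}{1-ws}\in[0,z].$$
We have $z\le R$, and
$$\tfrac1m\textstyle\sum_i\|\nabla f_i(x^*)\|^2\le\Lambda\mu^2\big((z-\varphi)^2+\varphi^2\big)\le\zeta^2.$$
Thus these problems belong to $\mathcal P$.

Because the scheme is scalar, the first coordinate evolves on its own. We apply Lemma 1 to this one-dimensional scheme. Its proof is unchanged by the full rounds. Take $\omega_t=0$ in full rounds, and in ordinary rounds take
$$\omega_t=\frac s{(1-s)(b-1)}\sum_{i\le j}(\chi_{i,t}-1).$$
Then $\mathbb E[(1+\omega_t)\chi_{i,t}]$ equals $1/(1-s)$ for $i\le j$ and equals $1$ for $i>j$. So the reweighted mean map of an ordinary round does not depend on $s$. The map of a full round is affine in $s$. Therefore
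$$p(s)\triangleq\mathbb E\Big[u^T\hat x\prod_t(1+\omega_t)\Big]$$
is a polynomial of degree at most $r$.

Let $\mathcal E^2$ now denote the worst-case error of the scheme. Since $s\le1/2$, we have $\mathbb E\omega_t^2\le4s_0^2j/(b-1)\le(r+1)/k$. The product of the weights thus has mean 1 and second moment at most $e^{r+1}$. By the Cauchy–Schwarz inequality,
$$|p(s)-\varphi(s)|\le e^{(r+1)/2}\mathcal E\qquad(0\le s\le s_0).$$

Take the finite difference of order $r+1$ with step $s_0/(r+1)$. It annihilates $p$. On the other hand,
$$|\varphi^{(r+1)}(s)|=\frac{z(1-w)(r+1)!\,w^{r+1}}{(1-ws)^{r+2}}\ge\frac{z\,(r+1)!}{4\cdot3^{r+1}}.$$
The mean value theorem for finite differences gives
$$2^{r+1}e^{(r+1)/2}\mathcal E\ge\frac z4(r+1)!\Big(\frac{s_0}{3(r+1)}\Big)^{r+1}\ge\frac z4\Big(\frac{s_0}{3e}\Big)^{r+1}.$$
Squaring and using $144e^3<3000$ proves (a).

(b) We use the SVRG estimator [14] with the weighted averaging of [16] and exact network averages. Run $r+1$ stages of $T=\lfloor k/(r+1)\rfloor$ ordinary rounds. The first stage starts at $0$ and uses $h_i=0$. Each later stage starts at the last iterate of the previous stage. It uses one full round to compute $h_i=\nabla f_i(\tilde x)$ at an anchor $\tilde x$ specified below.

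Put $t_0=4\kappa(1+2\eta)$ and $N=t+t_0$. Within a stage, set
$$x_{t+1}=x_t-\frac2{\mu N}d_t,\qquad d_t=\frac1m\sum_i\big[h_i+M_{i,t}(\nabla f_i(x_t)-h_i)\big].$$
This is a scalar linear scheme, since $M_{i,t}h_i$ is either $0$ or $g_{i,t}(\tilde x)$.

Let $H^2=\frac1m\sum_i\mathbb E\|h_i-\nabla f_i(x^*)\|^2$ and $U_t=\mathbb E\|x_t-x^*\|^2$. The direction $d_t$ has conditional mean $\nabla F(x_t)$. Independence, (3) and Lemma 2(b) give
$$\mathbb E\|d_t\|^2\le2L(1+2\eta)\mathbb E\Delta(x_t)+2\eta H^2.$$
Strong convexity gives $\nabla F(x)^T(x-x^*)\ge\Delta(x)+\frac\mu2\|x-x^*\|^2$. The stepsize is at most $1/(2L(1+2\eta))$. Expanding $U_{t+1}$ and multiplying by $N(N-1)$, we obtain
$$N(N-1)U_{t+1}\le(N-1)(N-2)U_t-\frac{2(N-1)}\mu\mathbb E\Delta(x_t)+\frac{8\eta H^2}{\mu^2}.$$

The next anchor $\tilde x^+$ is the average of $x_0,\dots,x_{T-1}$ with weights proportional to $N-1$. These numbers sum to at least $T^2/2$. Summation over $t$ and convexity yield
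$$\Phi\triangleq U_T+\frac{\mathbb E\Delta(\tilde x^+)}\mu\le\frac{t_0^2U_0}{T^2}+\frac{8\eta H^2}{\mu^2T}.$$
In the first stage, $U_0\le R^2$ and $H\le\zeta$. Hence $T\ge T_0$ gives $\Phi\le16\eta\zeta^2/(\mu^2T)$. In later stages, $H^2\le2L\,\mathbb E\Delta(\tilde x)$, and $T\ge T_0$ gives $t_0^2/T\le16\eta\kappa$. Each later stage therefore multiplies $\Phi$ by at most $16\eta\kappa/T$. Finally, use $T\ge k/(2(r+1))$. ∎

Thus $\mathcal R_{k,r}=\Theta(k^{-(r+1)})$ for fixed $r$. If $r=o(k)$, part (a) gives $\mathcal R_{k,r}\ge e^{-o(k)}$. When $m\ge\kappa$ and $k/(r+1)$ is large, the two bounds differ only by an absolute constant per stage.

The consensus metric is meaningful only if communication is restricted. We allow one multiplication by $\mathbf W$ per round, applied to any number of vectors.

**Definition 2.** A *gossip scheme* has query points and local outputs
$$\mathbf x_k=\sum_{t<k}p_{k,t}(\mathbf W)\mathbf G_t,\qquad\hat{\mathbf x}_k=\sum_{t<k}\hat p_{k,t}(\mathbf W)\mathbf G_t.$$
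Here $p_{k,t}$ and $\hat p_{k,t}$ are preset real polynomials of degree at most $k-t$. They may depend on $\rho$, but not otherwise on $\mathbf W$.

By (8), Algorithm 1 is a gossip scheme. Let $\hat x_k$ be the row average of $\hat{\mathbf x}_k$, and put
$$\mathrm{err}_{1,k}\triangleq\sup\mathbb E\|\hat x_k-x^*\|^2,\qquad\mathrm{err}_{2,k}\triangleq\sup\mathbb E\|\hat{\mathbf x}_k-\mathbf 1\hat x_k\|^2.$$
The suprema run over $\mathcal P$ and all symmetric $m\times m$ matrices satisfying Assumption 4.

**Theorem 3 (Optimality versus consensus).** Assume independent sampling, $V>0$ and even $m\ge4$. Let $\theta\in[0,1)$.

(a) For every gossip scheme, all integers $0\le\tau\le k$ and all $q\in(1,\kappa]$,
$$(\sqrt{k-\tau}+K_q)\sqrt{\mathrm{err}_{1,k}}+\tau e^{c_\rho\tau}\sqrt{\mathrm{err}_{2,k}/m}\ \ge\ \sqrt V/q^2.$$

(b) If $\mathrm{err}_{2,k}\le e^{-2\theta c_\rho k+o(k)}$, then $\liminf k\,\mathrm{err}_{1,k}\ge V/(1-\theta)$.

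(c) For any integers $0\le\tau_k\le k$ with $\tau_k/k\to\theta$, some gossip scheme satisfies
$$\mathrm{err}_{2,k}=\mathcal O(e^{-2c_\rho\tau_k}),\qquad k\,\mathrm{err}_{1,k}\to\frac V{1-\theta}.$$

*Proof.* (a) Under independent sampling, every unit vector orthogonal to $\mathbf 1$ is a maximizer in (2). We may therefore use (5) with $v=(v',v')$, where $v'\in\mathbb R^{m/2}$ sums to zero. Agents $i$ and $i+m/2$ then have the same $a_i$ and $z_i$. Fix $s$.

Let $J$ be the averaging matrix of order $m/2$. For $|\lambda|\le\rho$, set
$$\mathbf W_\lambda=\frac12\begin{pmatrix}(1+\lambda)J&(1-\lambda)J\\(1-\lambda)J&(1+\lambda)J\end{pmatrix}.$$
This matrix is symmetric, entrywise positive and doubly stochastic, with eigenvalues $1$, $\lambda$ and $0$. So it satisfies Assumption 4. Moreover,
$$\mathbf W_\lambda(y,y)=(Jy,Jy),\qquad\mathbf W_\lambda(y,-y)=(\lambda Jy,-\lambda Jy).\tag{10}$$

Let $X_l,G_l,\hat X_k\in\mathbb R^m$ be the first columns of $\mathbf x_l,\mathbf G_l,\hat{\mathbf x}_k$. They evolve on their own, with
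$$G_{i,l}=\chi_{i,l}\big(a_i(X_{i,l}+z_i)+\nu\xi_{i,l}\big).$$
By (10) and induction, $\mathbb EX_l$ has two equal halves and does not depend on $\lambda$.

Put $\omega_t^\pm=\sum_{i\le m/2}\omega_{i,t}\pm\sum_{i>m/2}\omega_{i,t}$, with $\omega_{i,t}$ as in (6). The two half sums are independent and centered. Hence $\omega_t^+=\omega_t$ and $\mathbb E(\omega_t^-)^2\le\sigma^2$.

**Claim 3:** For each $t<k$, there is a vector polynomial $Y$ of degree at most $k-t$ such that, under $\mathbf W_\lambda$,
$$\mathbb E[\omega_t^-\hat X_k]=(Y(\lambda),-Y(\lambda)),\qquad\mathbb E[\omega_t^+\hat X_k]=(Y(1),Y(1)).$$

To prove this, set $Z_l^\pm=\mathbb E[\omega_t^\pm G_l]$. These vectors vanish for $l<t$. Independence across agents gives $Z_t^\pm=(y,\pm y)$, where
$$y_i=\frac{a_i}m\Big((b-1)\zeta v_i(\mathbb EX_{i,t}+z_i)+\frac{b\nu^2}{q\mu}\Big)$$
does not depend on $\lambda$. For $l>t$, averaging over the draws of round $l$ gives
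$$Z_l^\pm=\operatorname{diag}(a)\sum_{t\le l'<l}p_{l,l'}(\mathbf W_\lambda)Z_{l'}^\pm.$$
By (10), the first halves of $Z^+$ and $Z^-$ obey the same recursion, with $J$ in one case and $\lambda J$ in the other. Induction gives $Z_l^-=(Y_l(\lambda),-Y_l(\lambda))$ and $Z_l^+=(Y_l(1),Y_l(1))$, where $\deg Y_l\le l-t$. Applying the output polynomials proves Claim 3.

Let $Q$ be the mean of the entries of $Y$. Then $Q(1)=\mathbb E[\omega_tu^T\hat x_k]$, and
$$Q(\lambda)=\tfrac1m\mathbb E\big[\omega_t^-(\mathbf 1,-\mathbf 1)^T\hat X_k\big].$$
The vector $(\mathbf 1,-\mathbf 1)$ is orthogonal to the constant vectors. Hence $|Q|\le\sigma\sqrt{\mathrm{err}_{2,k}/m}$ on $[-\rho,\rho]$. Lemma 2(c) gives
$$|\mathbb E[\omega_tu^T\hat x_k]|\le\sigma e^{c_\rho(k-t)}\sqrt{\mathrm{err}_{2,k}/m}.$$
Now apply (7) to the scheme run with $\mathbf W_0$. Use the last bound for $t\ge k-\tau$, and (9) for $t<k-\tau$. This proves (a).

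(b) If $\theta=0$, take $\tau=0$ in (a). Otherwise take $\tau=\lfloor\theta'k\rfloor$ with $0<\theta'<\theta$, so that the second term tends to zero. Let $k\to\infty$, then $q\downarrow1$ and $\theta'\uparrow\theta$.

(c) Run Algorithm 1 as in Theorem 1(b). Apply Chebyshev gossip, as used in [17], to an earlier iterate:
$$\hat{\mathbf x}_k=\frac{\mathcal T_{\tau_k}(\mathbf W/\rho)}{\mathcal T_{\tau_k}(1/\rho)}\,\mathbf x_{k-\tau_k}.$$
This is a gossip scheme with average output $\bar x_{k-\tau_k}$. By Lemma 2(c) and Claim 1, $\mathrm{err}_{2,k}\le4mB^2e^{-2c_\rho\tau_k}$. Theorem 1(b) gives $\limsup k\,\mathrm{err}_{1,k}\le V/(1-\theta)$. Part (b) gives the reverse inequality. ∎

For example, $\tau_k=\lceil\sqrt k\rceil$ improves the consensus rate from $1/k^2$ to $e^{-2c_\rho\sqrt k}$ and keeps the constant $V$. For a known horizon, the agents simply spend the last $\tau_k$ rounds on gossip. Producing these outputs at every $k$ requires several gossip recursions in parallel.

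## IV. Examples

**The missing heterogeneity term.** Let $f_i(x)=\frac\mu2\|x\|^2+\zeta v_iu^Tx$, where $\zeta>0$, $\mathbf 1^Tv=0$ and $\|v\|^2=m$. Use exact gradients and independent sampling. Algorithm 1 starts at $x^*=0$, and one step gives
$$\mathbb E\|\bar x_1-x^*\|^2=b^{-2}\gamma_0^2(b-1)\zeta^2/m.$$
Proposition 1(a) in the October 2021 version of [1] bounds this quantity by $b^{-2}\gamma_0^2(\frac1m+b-1)\nu^2$. Every $\nu>0$ is admissible here, so that bound fails. The cause is Lemma 5(g) of [1], which uses $\nabla f_i(x^*)=0$ for each $i$. Theorem 1(b) recovers both rate orders of [1] for our stepsizes. Theorem 1(a) shows that the omitted term is unavoidable for every linear scheme.

**Coordinating the blocks.** Table 2 evaluates (2) for four sampling rules.

*Table 2: The minimax constant with exact gradients*

| Sampling rule | $\beta$ | $\lim k\mathcal R_k$ |
|---|---|---|
| one common block | $0$ | $0$ |
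| independent blocks | $b-1$ | $(b-1)\zeta^2/(m\mu^2)$ |
| uniform permutation of the blocks, $b=m$ | $m$ | $\zeta^2/\mu^2$ |
| two independent halves, each with a common block | $m(b-1)/2$ | $(b-1)\zeta^2/(2\mu^2)$ |

In the third row, $v^T\chi=mv_i$ for a uniform index $i$. In the fourth, $\mathbb E(v^T\chi)^2=2(b-1)(\sum_{i\le m/2}v_i)^2$, and the largest value of the squared sum is $m/4$. Partial coordination can therefore remove the entire gain from having $m$ agents.

Testing (2) on differences of coordinate vectors shows that $\beta=0$ forces all agents to draw the same block almost surely. Together with the first row and Theorem 1(c), this proves the equivalence stated in contribution (i).

**Finite sums.** Under the permutation rule, the first block of $\frac1m\sum_ig_{i,t}$ comes from one uniformly chosen function. A linear scheme can thus simulate, on that block, any finite-sum method that samples one uniform index per step, with replacement, and forms its points as preset affine functions of the sampled gradients. The proof of Theorem 1(a) uses only the first coordinate of the output. Hence every such method has worst-case error at least $(1-o(1))\zeta^2/(\mu^2k)$, already for sums of two univariate quadratics. For $L>\mu$, this extends the in-expectation bound of [8, Thm. 1] from constant-stepsize SGD and SVRG to all preset linear methods.

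## V. Concluding Remarks

Among linear schemes, the $1/k$ optimality rate of a tuned DRBSGT cannot be improved even by a constant factor when $V>0$. Its heterogeneity term can be removed by synchronizing all agents, by using full gradients, or by leaving the linear class as in [4]. In the setting of Theorem 3, the $1/k^2$ consensus rate can be replaced by any subexponential rate at no asymptotic cost.

Our bounds concern mean-square error, and we have not optimized the transient of Algorithm 1. Theorem 2 leaves open the sharp dependence on $\kappa$ when $m<\kappa$, and the effect of matrix coefficients when $r\ge1$.
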